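# ROBUSTNESS VERSUS LINEAR CONVERGENCE IN THE LIU–SUN INTERIOR-POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search interior-point algorithm of Liu and Sun is robust in the following sense. If the iterates and the (uniformly positive definite) Hessian approximations are bounded and the penalty parameter $\rho$ diverges, then some limit point is an infeasible or a singular stationary point. Its authors suggested that convergence may then be linear. We determine how far the two properties can be combined, for a fixed barrier parameter and the normal step of their implementation. Let the Hessian approximations be of order $\omega(\rho)$, with $\omega$ nondecreasing and $\omega(\rho)/\rho$ nonincreasing. We find the exact rate of convergence on a family of problems with one strongly convex quadratic constraint. The rate holds for an open set of starting points, for a range of line search constants containing the published ones, and for every choice of the matrices. Bounded matrices need $\Theta(1/\epsilon)$ iterations to detect infeasibility to accuracy $\epsilon$, and the rate is sublinear exactly when $\omega(\rho)=o(\rho)$. We then show that robustness holds for all problems under exactly the same condition. With exact Hessians and a large initial penalty parameter, it fails on a feasible problem in one variable. One additional Cauchy step extends robustness to matrices of size $o(\rho^2)$.

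**Key words.** nonlinear optimization, interior-point method, infeasibility detection, lower bound, unbounded Hessian approximations

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C51, 90C60

## 1. Introduction.

Interior-point methods for the program
$$\text{minimize } f(x)\quad\text{subject to } c(x)\le0, \tag{1.1}$$
where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$ are twice continuously differentiable, commonly work on the barrier problem
$$\text{minimize } \psi(x,y)=f(x)-\mu\sum_{i=1}^m\ln y_i\quad\text{subject to } c(x)+y=0. \tag{1.2}$$
Wächter and Biegler [11] showed that many line search methods for (1.2) can stall at infeasible points with no stationarity property. The trust region method of Byrd, Gilbert, and Nocedal [4] avoids this failure.

Liu and Sun [8] obtained a similar guarantee by line search alone. They let the penalty parameter $\rho$ of the merit function also control the length of the normal step. Suppose that the iterates are bounded and that the Hessian approximations $B_k$ are bounded and uniformly positive definite. They prove that if $\rho_k\to\infty$, then some limit point is either infeasible and stationary for the constraint violation, or feasible with linearly dependent active gradients [8, Theorem 4.13(ii)]. We call this conclusion *robustness*. They also suggest that convergence may be linear in this case, and they report an infeasible example solved in 38 iterations.

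Fast convergence to infeasible stationary points has since been proved for other algorithms by Byrd, Curtis, and Nocedal [3], Burke, Curtis, and Wang [2], and Dai, Liu, and Sun [5]; see also [9]. It is remarked in [5] that earlier robust interior-point methods do not detect infeasibility rapidly. We know of no lower bound for the algorithm of [8], and in particular of none that excludes a linear rate. Unbounded Hessian approximations have been studied for trust region methods, for example by Powell [10] and by Leconte and Orban [6], with growth measured against the iteration count. A counterexample for a different penalty interior-point method is given by Leyffer [7].

We measure the growth of $B_k$ against $\rho_k$ instead. Suppose that $B_k$ is of order $\omega(\rho_k)$, in the sense of Assumption 2.2 below. Our results concern the algorithm of [8] with the normal step implemented there, and they can be summarized as follows.

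- On suitably scaled problems with one strongly convex quadratic constraint, and from an open set of starting points, the iteration count has the exact order
$$k\asymp\int_{\rho_0}^{\rho_k}\frac{d\rho}{\omega(\rho)},$$
and the stationarity error has order $\sqrt{\omega(\rho_k)}/\rho_k$. Under the assumption of [8] the error is therefore of order $1/k$, however the matrices are chosen. This result needs $2\delta(1-\sigma)>1$, where $\delta$ is the backtracking factor and $\sigma$ is the Armijo constant. The values used in [8] give $1.44$.
- For all line search constants and every $\omega(\rho)=o(\rho)$, some admissible choice of matrices prevents linear convergence.
- Robustness holds for all problems if and only if $\omega(\rho)=o(\rho)$. It can also fail with exact, positive definite Hessians. The failing runs start from a large $\rho_0$.

Thus the assumption on $B_k$ in [8] can be relaxed considerably, but no growth order guarantees both robustness and a linear rate. We trace the conflict to the Cauchy step and remove it by a small modification. We obtain no rates at singular stationary points.

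The slow runs zigzag, as steepest descent does [1]. The point of our proof is that backtracking always overshoots, so that no admissible matrix can end the zigzag. The counterexample to robustness uses the observation of [11] that steps which satisfy a multiple of the linearized constraints can be confined by the slack variables.

Section 2 states the algorithm, and section 3 proves the lower bounds. Section 4 extends robustness to unbounded matrices, and section 5 shows that this extension is sharp. Section 6 presents the modification.

We write $A=\nabla c(x)\in\Re^{n\times m}$, $Y=\operatorname{diag}(y)$, $\Lambda=\operatorname{diag}(\lambda)$, and $[c]_+=\max\{c,0\}$. Norms are Euclidean unless marked, and $\|d\|_Q^2=d^\top Qd$. The iteration index is often dropped, and a superscript $+$ then denotes the next iterate. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of the iteration, and $a\asymp b$ if $a\lesssim b\lesssim a$.

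## 2. The algorithm for the barrier problem.

### 2.1. Statement of the algorithm.

Fix $\mu>0$, $0<\beta_1<1<\beta_2$, $\delta,\nu\in(0,1)$, and $\sigma\in(0,\frac12)$. All iterates, including the first, satisfy $y>0$ and
$$\beta_1\le w_i:=y_i\lambda_i/\mu\le\beta_2,\qquad i=1,\dots,m. \tag{2.1}$$
Given $B\succ0$ and $\rho>0$, put
$$r=c(x)+y,\quad Q=\begin{pmatrix}B&\\&Y^{-1}\Lambda\end{pmatrix},\quad R=\begin{pmatrix}A\\I\end{pmatrix},\quad M=R^\top Q^{-1}R.$$
The merit function is $\phi(x,y;\rho)=\psi(x,y)+\rho\|r\|$. The normal step $\tilde d$ approximately minimizes
$$q(d)=\tfrac12\|d\|_Q^2+\rho\|r+R^\top d\|.$$

Let $d^N=-Q^{-1}RM^{-1}r$ and $d^C=-Q^{-1}Rr$. Let $d^1$ and $d^2$ minimize $q$ on the segments $[0,d^N]$ and $[0,d^C]$, respectively. We use only the following properties of the normal step computed by [8, Algorithm 6.1].

(N1) If $q(d^N)\le\nu q(0)$, then $\tilde d=d^N$.

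(N2) Otherwise, either $q(\tilde d)\le\nu q(0)$, or $\tilde d$ is whichever of $d^1,d^2$ gives the smaller value of $q$.

The rescaling of $d^C$ in [8, (6.3)] does not change $d^2$, since both terms of $q$ increase on the discarded part of the segment.

**ALGORITHM 2.1** (Liu and Sun [8, Algorithms 3.4 and 6.1]).

*Step* 1. Compute $\tilde d$. Let $d=(d_x,d_y)$ minimize $\nabla\psi^\top d+\frac12\|d\|_Q^2$ subject to $R^\top d=R^\top\tilde d$. Denote the optimal value by $T$ and the multiplier by $\tilde\lambda$.

*Step* 2. Let $\Delta=\|r\|-\|r+R^\top d\|$. If $T\le\rho\Delta$, set $\rho^+=\rho$. Otherwise set $\rho^+=\max\{T/\Delta,2\rho\}$; we call such an iteration an *update*.

*Step* 3. Let $\pi=\nabla\psi^\top d-\rho^+\Delta$, and let $\hat\alpha$ be the largest $\alpha\le1$ with $y+\alpha d_y\ge0.005y$. Take the first $\alpha$ among $\hat\alpha,\delta\hat\alpha,\delta^2\hat\alpha,\dots$ that passes two tests. The *Armijo test* is
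$$\phi(x+\alpha d_x,y+\alpha d_y;\rho^+)-\phi(x,y;\rho^+)\le\sigma\alpha\pi. \tag{2.2}$$
The *dual test* asks that, for some $\gamma\in[0,1]$, (2.1) hold at
$$x^+=x+\alpha d_x,\quad y^+=\max\{y+\alpha d_y,-c(x^+)\},\quad\lambda^+=(1-\gamma)\lambda+\gamma\tilde\lambda.$$

*Step* 4. Move to this point with the largest such $\gamma$, choose $B^+$, and return to Step 1.

We form $\pi$ with the new penalty parameter, as in [8, Lemma 4.3]; formula (3.34) there prints the old one. Hence $\pi\le-\frac12\|d\|_Q^2$. We omit the stopping tests. The test for infeasibility in [8] requires
$$\chi=\big(\|Ar\|^2+\|Yr\|^2\big)^{1/2}$$
to fall below a tolerance, so we measure convergence by $\chi_k$.

As in [8], an *infeasible stationary point* is an infeasible $x$ with $A[c(x)]_+=0$. A *singular stationary point* is a feasible $x$ at which the gradients of the active constraints are linearly dependent.

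**ASSUMPTION 2.2.** *The function $\omega:(0,\infty)\to(0,\infty)$ is nondecreasing, $\omega(\rho)/\rho$ is nonincreasing, and for given constants $0<\nu_1<\nu_2$,*
$$\nu_1\omega(\rho_k)I\preceq B_k\preceq\nu_2\omega(\rho_k)I\quad\text{for all }k.$$

The assumption made in [8] is the case $\omega\equiv1$.

### 2.2. Some basic estimates.

Put $u=Y^{-1}d_y$. The optimality conditions in Step 1 give
$$Bd_x=-\nabla f-A\tilde\lambda,\qquad w_iu_i=1-y_i\tilde\lambda_i/\mu. \tag{2.3}$$
Let $D(d)=q(0)-q(d)$ and $N=\|d^N\|_Q$, and suppose that $r\ne0$. For $t\in[0,1]$ we have $q(td^N)=\frac12t^2N^2+(1-t)\rho\|r\|$. Therefore
$$d^1=td^N,\quad t=\min\Big\{1,\frac{\rho\|r\|}{N^2}\Big\},\quad D(d^1)\ge\frac12\min\Big\{\rho\|r\|,\frac{\rho^2\|r\|^2}{N^2}\Big\}. \tag{2.4}$$
If $t<1$, then
$$s:=\|d^1\|_Q=\rho\|r\|/N,\qquad D(d^1)=\tfrac12s^2,\qquad\text{and }\rho\Delta=s^2\text{ when }\tilde d=d^1. \tag{2.5}$$
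If in addition $m=1$ and $r>0$, then $t=\rho M/r$, and $d^1=-\rho Q^{-1}R$ is the unique global minimizer of $q$. Finally, (N1) and (N2) imply
$$D(\tilde d)\ge\min\{(1-\nu)\rho\|r\|,\ D(d^j)\},\qquad j=1,2. \tag{2.6}$$

The first lemma is essentially [8, Lemma 4.7(i)]. We include the argument to show that it needs no bound on $B_k$.

**LEMMA 2.3.** *If $\{f(x^k)\}$ is bounded and $\{c(x^k)\}$ is bounded below, then $\{y^k\}$ and $\{r^k\}$ are bounded.*

*Proof.* Let $\Phi_k=\psi_k/\rho_k+\|r^k\|$. Neither the line search nor the maximum defining $y^+$ increases $\phi(\cdot\,;\rho^+)$. Hence
$$\Phi_{k+1}\le\Phi_k-(\rho_k^{-1}-\rho_{k+1}^{-1})\psi_k.$$
Let $m_k=\max\{1,\|y^0\|,\dots,\|y^k\|\}$. For $j\le k$ we have $-\psi_j\le C+m\mu\ln m_k$, and summation gives $\|r^k\|\le\Phi_0+(C+m\mu\ln m_k)/\rho_0$. Since $c(x^k)$ is bounded below, $m_k\lesssim1+\ln m_k$. Both claims follow. □

By (2.1), $\|\nabla\psi\|_{Q^{-1}}^2\le\nabla f^\top B^{-1}\nabla f+m\mu/\beta_1$. The constant $\Gamma$ in the next lemma therefore exists whenever $\nabla f$ and $B^{-1}$ are bounded.

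**LEMMA 2.4.** *Suppose that $\|\nabla\psi\|_{Q^{-1}}\le\Gamma$. At an update we have $r\ne0$ and*
$$D(\tilde d)<\Gamma\|\tilde d\|_Q,\qquad D(\tilde d)\le2\Gamma^2/(1-\nu).$$
*If also $\tilde d=d^1$ and $t<1$, then $\rho^+\le4\Gamma N/\|r\|$.*

*Proof.* Since $\tilde d$ is feasible in Step 1,
$$\rho\Delta<T\le\Gamma\|\tilde d\|_Q+\tfrac12\|\tilde d\|_Q^2.$$
This is the first inequality, and it excludes $r=0$.

If $q(\tilde d)\le\nu q(0)$, then $\frac12\|\tilde d\|_Q^2\le q(0)\le D(\tilde d)/(1-\nu)$. Otherwise $\tilde d$ minimizes $q$ on $[0,\tilde d]$, and strong convexity gives $\frac12\|\tilde d\|_Q^2\le D(\tilde d)$. In both cases the second inequality follows from the first.

For the last claim, (2.5) gives $s<2\Gamma$, $\rho=sN/\|r\|$, and $T/\Delta\le\rho(\Gamma/s+\frac12)$. □

**LEMMA 2.5.** *For every $U$ there is an $\bar\alpha>0$, depending only on $U,\beta_1,\beta_2$, with the following property. If $\|u\|_\infty\le U$, $\alpha\le\bar\alpha$, and $c(x+\alpha d_x)\ge0$, then $\alpha$ passes the dual test.*

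*Proof.* For small $\alpha$ we have $y^+=y+\alpha d_y$. As in [8, Lemma 4.4], take $\gamma=\alpha$. By (2.3),
$$w_i^+=w_i+\alpha(1-w_i)+\alpha^2u_i(1-w_i-w_iu_i).$$
The sum of the first two terms lies in $[\beta_1+\alpha(1-\beta_1),\ \beta_2-\alpha(\beta_2-1)]$, and the last term is $O(\alpha^2)$. □

In particular, if $c>0$ everywhere, then $\pi<0$ and Step 3 terminates at every iteration.

## 3. The analysis of the rate of convergence.

### 3.1. The exact rate for every choice of matrices.

Consider the infeasible problem
$$\text{minimize } g^\top x\quad\text{subject to } c_0+\tfrac12x^\top Hx\le0, \tag{3.1}$$
where $c_0>0$ and $H\succ0$. Its only infeasible stationary point is $x=0$. Let $h$ be the least eigenvalue of $H$. Throughout this subsection Assumption 2.2 holds, and
$$2\delta(1-\sigma)>1. \tag{3.2}$$
For a small constant $\varepsilon>0$ to be fixed below, we require
$$\frac{\omega(\rho_0)}{h\rho_0}\le\varepsilon,\qquad\frac1{c_0\rho_0}\le\varepsilon,\qquad\frac{\|g\|}{\sqrt{\omega(\rho_0)}}\le\varepsilon. \tag{3.3}$$
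For any given $\rho_0$, these conditions can be met by scaling the objective and the constraint.

We write $a=Hx$ and $X=x^\top Hx$, and we describe an iterate by
$$L=\frac{h\rho}{\omega(\rho)}\ge\frac1\varepsilon,\qquad z=\frac{\rho y}\mu,\qquad e=\frac{L\rho X}\mu,\qquad\tau=\frac\lambda y\,a^\top B^{-1}a.$$
Here $\tau$ is the ratio of the two terms of $M=a^\top B^{-1}a+y/\lambda$. Since $\tau=w\rho^2a^\top B^{-1}a/(\mu z^2)$, there is a constant $C_1\ge1$ such that
$$e/C_1\le\tau\le C_1e\quad\text{whenever }\tfrac34\le z\le5. \tag{3.4}$$

By (3.2), we can choose $\eta\in(0,\frac1{16})$ and $\kappa\in(0,\frac12)$ with $2\delta(1-\sigma)(1-16\eta)=1+2\kappa$. Put
$$e_{\min}=\frac{\kappa^2}{16C_1},\qquad e_{\max}=\frac{32C_1}\sigma\Big(1+\frac{C_1}{e_{\min}}\Big)^2.$$
We shall show that the iterates remain in the region
$$1-\eta\le z\le5,\qquad e_{\min}\le e\le e_{\max}. \tag{3.5}$$
These constants, and those implied in Lemmas 3.1–3.3, depend only on $\mu,\beta_1,\beta_2,\delta,\sigma,\nu,\nu_1,\nu_2$ and the condition number of $H$. The constant $\varepsilon$ is chosen last, sufficiently small in terms of the same data.

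**LEMMA 3.1.** *Suppose that (3.5) holds. Put $\zeta=z+1/(1+\tau)$ and $\hat z=\rho^+y/\mu$. Then $\tilde d=d^1$ and*
$$u=\frac{1-\zeta}w+O(\varepsilon),\qquad\Big\|d_x+\frac{\mu\zeta}yB^{-1}a\Big\|_B=O(\varepsilon),\qquad\|d_x\|_B\asymp1. \tag{3.6}$$
*Moreover,*

(i) *at an update, $\rho^+=2\rho$, $\tau<2$, and $z<2.1$;*

(ii) *if $\tau\le\frac18$, then $\hat z\ge\frac32$.*

*Proof.* We have $\rho^2M=\mu z^2(1+\tau)/w\asymp1$, so $t=\rho M/r=O(\varepsilon)$ by (3.3). The minimum of $q$ is therefore $(1-t/2)q(0)>\nu q(0)$. Thus $\tilde d=d^1=-\rho Q^{-1}R$ and $\Delta=\rho M$.

Solving $R^\top d=-\rho M$ for the multiplier gives
$$\tilde\lambda=\rho+\frac{\mu/\lambda-a^\top B^{-1}g}M=\frac\mu y\big(\zeta+O(\varepsilon)\big).$$
Here we used $\|g\|_{B^{-1}}=O(\varepsilon)$ and $(\mu/y)^2a^\top B^{-1}a=\mu\tau/w\asymp1$. Now (3.6) follows from (2.3).

Substitution into $T=g^\top d_x-\mu u+\frac12(\|d_x\|_B^2+\mu wu^2)$ yields
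$$T=\frac\mu{2w}\big(\zeta^2(1+\tau)-1\big)+O(\varepsilon).$$
With $v=z(1+\tau)\ge\frac34$, this becomes
$$\frac T{\rho\Delta}=\frac12+\frac1v-\frac\tau{2v^2}+O(\varepsilon).$$
The right-hand side is less than 2, so every update doubles $\rho$. An update also forces $\tau<v(2-v)+O(\varepsilon)$, which proves (i).

Claim (ii) is clear at an update. If there is no update and $\tau\le\frac18$, then $v(2-v)\le\frac18+O(\varepsilon)$. Since $v(2-v)\ge\frac7{16}$ on $[\frac34,\frac74]$, we get $v>\frac74$ and $z>\frac{14}9$. □

We next compare the steplength with the one that minimizes $c$ along $d_x$. Their ratio is
$$\xi=\frac{\alpha\,d_x^\top Hd_x}{-a^\top d_x}.$$
Direct expansion gives
$$(a^+)^\top d_x=(1-\xi)\,a^\top d_x,\qquad X^+=X+\xi(\xi-2)\frac{(a^\top d_x)^2}{d_x^\top Hd_x}. \tag{3.7}$$
The last fraction lies in $[0,X]$ by the Cauchy–Schwarz inequality.

**LEMMA 3.2.** *If (3.5) holds, then the accepted steplength satisfies*
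$$\alpha\asymp1/L,\qquad1<\xi\le(2-\sigma)(1+1/\tau),\qquad(\xi-1)^2\tau\ge\kappa^2/8.$$

*Proof.* Let $E=-\rho^+a^\top d_x$. By (3.6), $E=\mu\hat z\zeta\tau/w+O(\varepsilon)\asymp1$. Hence $\xi=\alpha\rho^+d_x^\top Hd_x/E\asymp\alpha L$ for every trial value $\alpha$. Also $-\pi=E-g^\top d_x-\mu(\hat z-1)u$, so
$$\frac{-\pi}E=\xi^*+O(\varepsilon),\qquad\xi^*=1+\frac1\tau\Big(1-\frac1{\hat z}\Big)\Big(1-\frac1\zeta\Big).$$
The left-hand side of (2.2) equals $\alpha\pi+\frac12\alpha E\xi+\mu(\alpha u-\ln(1+\alpha u))$. The Armijo test is therefore
$$\xi+\frac{2\mu\,(\alpha u-\ln(1+\alpha u))}{\alpha E}\le2(1-\sigma)\frac{-\pi}E. \tag{3.8}$$
The second term on the left is nonnegative, and it is $O(\alpha)$ for small $\alpha$.

Since $\xi^*\le1+1/\tau$, (3.8) gives the upper bound on $\xi$, and hence $\alpha\lesssim1/L\le\varepsilon$. On the other hand, $u$ is bounded, so $\hat\alpha\gtrsim1$. Thus $\alpha/\delta$ was tried and rejected. It passes the dual test by Lemma 2.5, so it violates (3.8). Consequently,
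$$\xi\ge2\delta(1-\sigma)\xi^*-O(\varepsilon).$$

If $\tau\ge\frac18$, we use the fact that $1-1/\hat z$ and $1-1/\zeta$ both lie in $[-2\eta,1)$. Then $\xi^*\ge1-16\eta$, so $\xi\ge1+\kappa$.

If $\tau<\frac18$, then $\hat z\ge\frac32$ by Lemma 3.1(ii), and $\zeta\ge\frac34+\frac89>\frac32$. Then $\xi^*\ge1+1/(9\tau)$, so $\xi\ge1+1/(9\tau)$ and $(\xi-1)^2\tau\ge\frac8{81}>\kappa^2/8$.

In both cases $\xi>1$, which also gives $\alpha\gtrsim1/L$. □

**LEMMA 3.3.** *If $1<z_0<2$ and $1<e_0<2$, then (3.5) holds at every iterate.*

*Proof.* Suppose that (3.5) holds up to iterate $k$. We verify its four inequalities at iterate $k+1$.

*Lower bound on $e$.* By (3.7) and (3.6),
$$(a^+)^\top B^{-1}a^+\ge(\xi-1)^2\frac{(a^\top d_x)^2}{\|d_x\|_B^2}\ge\frac12(\xi-1)^2a^\top B^{-1}a.$$
Apply (3.4) with $x^+$ in place of $x$ and all other quantities unchanged. Since $L^+\rho^+\ge L\rho$, we obtain $C_1e^+\ge\frac12(\xi-1)^2\tau$. By Lemma 3.2, $e^+\ge e_{\min}$.

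*Upper bound on $e$.* If $\tau\ge2/\sigma$, then there is no update and $\xi<2$, so $e^+\le e$ by (3.7). Otherwise $e\le2C_1/\sigma$. In this case we use $X^+\le\xi^2X$, $L^+\rho^+\le4L\rho$, and $\xi\le2(1+C_1/e_{\min})$ to obtain $e^+\le e_{\max}$.

*Upper bound on $z$.* We have $z^+=\hat z(1+\alpha u)$ with $\alpha u=O(\varepsilon)$. If $z\ge3$, then there is no update and $u<0$, so $z^+\le z$. If $z<3$, then $\hat z<4.2$, so $z^+\le5$.

*Lower bound on $z$.* For fixed $\rho$, the function $\phi/\mu$ differs by a constant from
$$\Psi=\big(g^\top x+\tfrac12\rho X\big)/\mu+z-1-\ln z.$$
The bound $e\le e_{\max}$ gives $\rho X\lesssim1/L$ and $|g^\top x|\le\|g\|\sqrt{X/h}\lesssim\varepsilon/L$. Hence, up to and including iterate $k+1$,
$$\Psi=z-1-\ln z+O(\varepsilon). \tag{3.9}$$
Suppose that $z_{k+1}<1$, and let $j\le k$ be the last index with $z_j\ge1$. An update produces $z^+\ge\frac32-O(\varepsilon)>1$, so none of the iterations $j,\dots,k$ is an update. Therefore $\Psi_{k+1}\le\Psi_{j+1}$. Since $1-O(\varepsilon)\le z_{j+1}<1$, (3.9) gives $z_{k+1}-1-\ln z_{k+1}=O(\varepsilon)$. For small $\varepsilon$ this implies $z_{k+1}\ge1-\eta$. □

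We can now state the main result. From here to the end of the subsection, constants may also depend on the problem, on $\omega$, and on $\rho_0$.

**THEOREM 3.4.** *Suppose that (3.2) holds and that (3.3) holds with $\varepsilon$ sufficiently small. Apply Algorithm 2.1 to (3.1) from any point satisfying (2.1), $1<z_0<2$, and $1<e_0<2$. Then, for every sequence $\{B_k\}$ satisfying Assumption 2.2, we have $\rho_k\to\infty$ and, for large $k$,*
$$k\asymp\int_{\rho_0}^{\rho_k}\frac{d\rho}{\omega(\rho)},\qquad y^k\asymp\frac1{\rho_k},\qquad\chi_k\asymp\|x^k\|\asymp\frac{\sqrt{\omega(\rho_k)}}{\rho_k}. \tag{3.10}$$
*In particular:*

(i) *If $\omega\equiv1$, then $\chi_k\asymp1/k$, and reaching $\chi_k<\epsilon$ takes $\Theta(1/\epsilon)$ iterations.*

(ii) *If $\omega(\rho)=\rho^\theta$ with $0\le\theta<1$, then $\chi_k\asymp k^{-(2-\theta)/(2-2\theta)}$.*

(iii) *If $\omega(\rho)=o(\rho)$, then $\chi_k^{1/k}\to1$. Otherwise $\chi_k\to0$ R-linearly.*

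*Proof.* By Lemma 3.3, $z_k\asymp e_k\asymp1$. This gives the last two relations in (3.10). Let $F(p)=\int_{\rho_0}^pd\rho/\omega(\rho)$. Since $\omega$ is nondecreasing,
$$F(bp)\le F(b\rho_0)+bF(p)\quad\text{for }b\ge1,\ p\ge\rho_0. \tag{3.11}$$

We have $-\pi\ge\frac12\|d_x\|_B^2\gtrsim1$ and $\alpha\asymp1/L$. So each iteration that is not an update lowers $\Psi$ by at least a constant multiple of $1/L$. By (3.9), $\Psi$ is bounded. Each value $\rho=2^j\rho_0$ is therefore kept for $O(L)$ iterations, and $L\lesssim F(2\rho)-F(\rho)$. Hence $\rho_k\to\infty$ and $k\lesssim F(2\rho_k)$.

Conversely,
$$|\mu/y^+-\mu/y|\lesssim\alpha\rho\lesssim\omega(\rho).$$
Both $\mu/y$ and $\mu/y^+$ are at least $\rho/5$, so $\omega\ge\omega(\rho)/5$ between them. Thus $F(\mu/y^k)$ changes by $O(1)$ per iteration, and $F(\rho_k/5)\le F(\mu/y^k)\lesssim k$. Together with (3.11), the two bounds give $k\asymp F(\rho_k)$.

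Claims (i) and (ii) follow by integration. If $\omega(\rho)=o(\rho)$, then $F(\rho)/\ln\rho\to\infty$. So $\ln\rho_k=o(k)$, while $1/\rho_k\lesssim\chi_k\lesssim1$. Otherwise $\omega(\rho)\asymp\rho$ for $\rho\ge\rho_0$, so $\ln\rho_k\asymp k$ and $\chi_k\asymp\rho_k^{-1/2}$. □

The matrices in Theorem 3.4 may be chosen with full knowledge of the problem. No updating formula that respects the bounds assumed in [8] can improve on the rate $1/k$ for these runs.

### 3.2. A lower bound for all line search constants.

Without (3.2) we prove a weaker statement, which still excludes a general theorem of linear convergence.

**PROPOSITION 3.5.** *Let $\omega(\rho)=o(\rho)$, $n=2$, $f=0$, and $c(x)=1+\frac12\|x\|^2$. For all values of the parameters and every starting point with $x^0\ne0$, there are matrices satisfying Assumption 2.2 for which $\liminf\chi_k^{1/k}\ge1$.*

*Proof.* Give $B_k$ the eigenvalues $\nu_1\omega(\rho_k)$ and $\nu_2\omega(\rho_k)$, with both eigenvectors at angle $\pi/4$ to $x^k$. Then $B_k^{-1}x^k$ makes a fixed angle $\vartheta\in(0,\pi/4)$ with $x^k$. By (2.3), the step is parallel to $B_k^{-1}x^k$, and its relative length satisfies
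$$\xi_k:=\frac{\|x^{k+1}-x^k\|}{\|x^k\|}\ge\frac{\alpha_k|\tilde\lambda_k|}{\nu_2\omega(\rho_k)}.$$
Plane geometry gives $\|x^{k+1}\|\ge\sin\vartheta\,\max\{1,\xi_k\}\|x^k\|$, so no iterate is zero. By Lemma 2.3, $\{r^k\}$ and hence $\{x^k\}$ are bounded. Taking logarithms and summing, we find
$$\sum_{j<k}\ln(1+\xi_j)=O(k). \tag{3.12}$$

Let $\hat y_k=\min_{j\le k}y^j$. Consider an update with $\rho$ large. Since $r\ge1$, Lemma 2.4, (2.4), and (N2) force $\tilde d=d^1$ and $t<1$. Then $\rho^+\lesssim N/r=M^{-1/2}\lesssim1/y$. Only finitely many updates occur with $\rho$ below a given level, so $\rho_k\lesssim1/\hat y_k$.

Since $\chi_k\ge\hat y_k$, we may assume that $\hat y_k\to0$. Then $\varepsilon_k:=\omega(\rho_k)\hat y_k\to0$. If $\hat y_{k+1}<\hat y_k$, then $y^k\le200\hat y_k$, and (2.3) gives $-\alpha_ku_k\lesssim\varepsilon_k\xi_k$. Also $-\alpha_ku_k\le0.995$. Hence, for all $k$,
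$$\ln\frac{\hat y_k}{\hat y_{k+1}}\lesssim\min\{1,\varepsilon_k\xi_k\}\le\frac{\ln(1+\xi_k)}{\ln(1+1/\varepsilon_k)},$$
where the last inequality follows from the concavity of the logarithm. By (3.12), $\ln(1/\hat y_k)=o(k)$. □

## 4. Global convergence with unbounded matrices.

Section 3 shows that larger matrices give faster convergence. We now ask how large they may be. Let $\mathcal K$ be the set of updates.

**ASSUMPTION 4.1.** *Algorithm 2.1 generates an infinite sequence, $\{x^k\}$ and $\{B_k^{-1}\}$ are bounded, and $\rho_k\to\infty$.*

Under this assumption $\mathcal K$ is infinite. The sequences $\{y^k\}$, $\{r^k\}$, and $\{M_k\}$ are bounded by Lemma 2.3, and $D(\tilde d)$ is bounded on $\mathcal K$ by Lemma 2.4. Put $\bar M=A^\top A+Y^2$. Then
$$\chi^2=r^\top\bar Mr,\qquad M\succeq C^{-1}\bar M/\|B\| \tag{4.1}$$
for a constant $C$.

**LEMMA 4.2.** *Under Assumption 4.1, $\chi_k^2\lesssim\|B_k\|/\rho_k$ for large $k\in\mathcal K$.*

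*Proof.* Fix $b\in(0,1]$ with $b\|M_k\|\le1$ for all $k$. Then $\|r-bMr\|^2\le\|r\|^2-b\,r^\top Mr$. For large $\rho$, this and (4.1) give
$$D(d^2)\ge D(bd^C)\ge b\,r^\top Mr\Big(\frac\rho{2\|r\|}-\frac b2\Big)\gtrsim\frac{\rho\chi^2}{\|B\|}.$$
Also $\rho\|r\|\gtrsim\rho\chi^2/\|B\|$, since $\chi^2\lesssim\|r\|$ and $\|B\|\gtrsim1$. The claim follows from (2.6). □

**LEMMA 4.3.** *Suppose that Assumption 4.1 holds, that $\|B_k\|=o(\rho_k^2)$, and that $\chi_k\to0$ on $\mathcal K$. Then every limit point of $\{x^k\}_{k\in\mathcal K}$ is an infeasible or a singular stationary point.*

*Proof.* Let $(x^k,y^k)\to(x^*,y^*)$ along a subsequence of $\mathcal K$. Step 3 ensures $r^*\ge0$, and by hypothesis $A^*r^*=0$ and $Y^*r^*=0$. Hence $r^*=[c(x^*)]_+$. If $r^*\ne0$, then $x^*$ is an infeasible stationary point.

Suppose that $r^*=0$ and that the active gradients are linearly independent. Then $\bar M^*\succ0$, so along the subsequence
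$$N^2=r^\top M^{-1}r\lesssim\|B\|\,\|r\|^2=o(\rho^2\|r\|^2).$$
Since $D(\tilde d)$ is bounded, (2.4) and (2.6) now show that $\rho\|r\|$ is bounded. Therefore $N^2=o(\rho\|r\|)$, and eventually $\tilde d=d^N$ by (N1). Lemma 2.4 then gives
$$(1-\nu)\rho\|r\|\le D(\tilde d)<\Gamma N=o(\rho\|r\|),$$
a contradiction. □

**THEOREM 4.4.** *If Assumption 4.1 holds and $\|B_k\|=o(\rho_k)$, then every limit point of $\{x^k\}_{k\in\mathcal K}$ is an infeasible or a singular stationary point.*

*Proof.* Combine Lemmas 4.2 and 4.3. □

## 5. Failure of global convergence at linear growth.

Consider the problem in one variable
$$\text{minimize }-x\quad\text{subject to } p(x)+x\le0,\quad p(x)-x\le0, \tag{5.1}$$
first with $p(x)=1+\frac12x^2$. Both constraint functions are then positive and strongly convex. Their derivatives form the vector $a=(1+x,\,x-1)^\top$. Since $a^\top c=4x+x^3$, the only infeasible stationary point is $0$.

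The Hessian of the Lagrangian is $\|\lambda\|_1=\lambda_1+\lambda_2$. We fix $0<b_1\le b_2$ and allow any $B_k$ with
$$b_1\min\{\rho_k,\|\lambda^k\|_1\}\le B_k\le b_2\max\{\rho_k,\|\lambda^k\|_1\}. \tag{5.2}$$
This covers both exact Hessians and $B_k\asymp\rho_k$. We follow the quantities
$$W=y_1+y_2,\qquad P=\rho\exp\Big(-\frac\psi{2\mu}\Big)=\rho\sqrt{y_1y_2}\,\exp\Big(\frac x{2\mu}\Big).$$
Constants in this section depend only on $b_1,b_2$ and the parameters fixed in section 2.1. In particular, they do not depend on $\rho_0$.

**LEMMA 5.1.** *There are positive constants $\bar W,P_1,C_2$ with the following property. Suppose that*
$$|x|\le\tfrac14,\quad\tfrac13\le\lambda_1/\lambda_2\le3,\quad W\le\bar W,\quad1\le\rho\le W^{-2}.$$
*Then $N\asymp1/W$ and $P\asymp\rho W$. If also $\tilde d=d^1$ and $t<1$, then*

(i) $s\le\|d\|_Q\le s+O(1)$;

(ii) $\rho^+W\le C_2$ *at an update;*

(iii) $P^+\ge P$ *whenever $P\le P_1$.*

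*Proof.* By (2.1), $y_i\asymp W$ and $S_i:=\lambda_i/y_i\asymp W^{-2}$. Hence $P\asymp\rho W$. Also $r_i\asymp1$ and $1\lesssim B\lesssim W^{-2}$, so Lemma 2.4 applies with a constant $\Gamma$. Put
$$\Theta=B+S_1a_1^2+S_2a_2^2,\qquad J=r_1|a_2|+r_2a_1.$$
The Newton step is
$$d_x^N=-\frac{S_1a_1r_1+S_2a_2r_2}\Theta,\quad d_{y_1}^N=-\frac{Br_1+S_2|a_2|J}\Theta,\quad d_{y_2}^N=-\frac{Br_2+S_1a_1J}\Theta.$$
Thus $|d^N_x|\lesssim1$ and $-d^N_{y_i}\asymp1$. It follows that $N\asymp1/W$ and, for small $\bar W$, that $\nabla\psi^\top d^N\gtrsim N$.

Now let $\tilde d=d^1$ and $t<1$. Then $s\asymp P$, and $\nabla\psi^\top\tilde d\ge b_3s$ for a constant $b_3>0$. Claim (ii) follows from Lemma 2.4.

Write $d=\tilde d+\bar d$, so that $R^\top\bar d=0$. The two parts are $Q$-orthogonal, and optimality in Step 1 gives $\nabla\psi^\top\bar d=-\|\bar d\|_Q^2$. Hence $\|\bar d\|_Q\le\Gamma$, which proves (i). Moreover,
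$$T=\nabla\psi^\top\tilde d+s^2-\tfrac12\|d\|_Q^2. \tag{5.3}$$

The new residual is
$$r_i^+=(1-\alpha t)r_i+\tfrac12\alpha^2d_x^2, \tag{5.4}$$
so $\|r\|-\|r^+\|\le\alpha\Delta$. By (2.2),
$$\psi^+-\psi\le\alpha\big(\rho^+\Delta-\tfrac12\sigma\|d\|_Q^2\big).$$
If there is no update, then $T\le s^2$, and (5.3) gives $\frac12\|d\|_Q^2\ge b_3s$. So $\psi^+-\psi\le\alpha(s^2-\sigma b_3s)\le0$ for small $s$. At an update we have $\rho^+\ge2\rho$ and
$$\psi^+-\psi\le\max\{2s^2,T\}\le2s^2+\Gamma s\le2\mu\ln2$$
for small $s$. In both cases $P^+\ge P$. Since $s\asymp P$, this proves (iii). □

We start from points satisfying (2.1) and
$$0<x^0<\bar x,\qquad\mu/2<\rho_0y_i^0<2\mu,\qquad|a(x^0)^\top\lambda^0|<1. \tag{5.5}$$
These points form a set with nonempty interior. For any small $x^0>0$, an interior point is given by $\lambda^0=\rho_0(1-x^0,1+x^0)^\top$ and $y_i^0=\mu/\lambda_i^0$.

**LEMMA 5.2.** *There are positive constants $\bar x,\bar\rho,C_3$ with the following property. If $\rho_0\ge\bar\rho$ and (5.2) and (5.5) hold, then $B_k\asymp\rho_k\to\infty$ and $\{x^k\}$ converges R-linearly. All iterates and trial points lie within $C_3/\rho_0$ of $x^0$.*

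*Proof.* Put
$$P_{\min}=\min\{\mu/2,\ 0.005P_1\exp(-1/(2\mu))\},\qquad P_{\max}=\max\{4\mu,C_2\}.$$
We prove by induction that
$$|x|\le2\bar x,\quad W\le W_0,\quad\tfrac13\le\lambda_1/\lambda_2\le3,\quad P\ge P_{\min},\quad\rho W\le P_{\max}. \tag{5.6}$$
The implied constants may now depend on $P_{\min}$ and $P_{\max}$. We choose $\bar x$ small and $\bar\rho$ large at the end, noting that $W_0<4\mu/\rho_0$.

Let $V=a^\top\lambda$. Then
$$\frac{\lambda_1-\lambda_2}{\|\lambda\|_1}=\frac V{\|\lambda\|_1}-x, \tag{5.7}$$
so (5.6) holds initially. Suppose that it holds up to the current iterate. Lemma 5.1 applies, and
$$\rho\asymp B\asymp1/W,\qquad t\asymp W,\qquad s\asymp1.$$

*The normal step is $d^1$.* Let $v$ be the unit vector along $(1-x,1+x)^\top$, so that $v^\top a=0$. For every vector $d$,
$$q(d)\ge\tfrac12\sum_iS_id_{y_i}^2+\rho v^\top(r+d_y)\ge\rho v^\top r-\tfrac12\rho^2\sum_i\frac{v_i^2}{S_i}=\big(1-O(|x|+W)\big)q(0).$$
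Thus no vector satisfies $q(d)\le\nu q(0)$. By the convexity of the norm,
$$D(d^2)\le\frac{\rho\,r^\top Mr}{\|r\|}=\frac\rho{\|r\|}\Big(\frac{(a^\top r)^2}B+\sum_i\frac{r_i^2}{S_i}\Big)\lesssim x^2+W.$$
This is smaller than $D(d^1)=s^2/2\asymp1$. By (N2), $\tilde d=d^1$.

*The primal step.* By Lemma 5.1(i), $\|d\|_Q\asymp1$, so $u$ is bounded. The equations $a_id_x+d_{y_i}=-tr_i$ then give $|d_x|\lesssim W$. Adding them, we find for small $\bar x$ that
$$-(d_{y_1}+d_{y_2})=t(r_1+r_2)+2xd_x\gtrsim W.$$
Therefore
$$W-W^+\gtrsim\alpha W\gtrsim|x^+-x|. \tag{5.8}$$
Summation gives $|x^+-x^0|\lesssim W_0$. This proves the first two inequalities of (5.6) at the next iterate. The fifth follows from Lemma 5.1(ii). The fourth follows from Lemma 5.1(iii) if $P\le P_1$, and otherwise from $y^+\ge0.005y$ and $|x^+-x|\le1$.

*The dual step.* By (2.3), $a^\top\tilde\lambda=1-Bd_x=O(1)$. Also
$$V^+=(1-\gamma)V+\gamma\,a^\top\tilde\lambda+(x^+-x)\|\lambda^+\|_1,$$
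and $\|\lambda^+\|_1\lesssim1/W$ by (2.1). With (5.8), this gives
$$|V^+|\le\max\{|V|,C\}+C\,\frac{W-W^+}W$$
for a constant $C$. Applying this bound to all iterations so far yields $|V^+|\lesssim1+\ln(W_0/W^+)$. Hence
$$|V^+|/\|\lambda^+\|_1\lesssim W^+\big(1+\ln(W_0/W^+)\big)\le W_0.$$
By (5.7), the third inequality of (5.6) is preserved. The induction is complete.

*The rate.* We have $\pi\le-s^2/2$ with $s\asymp1$. By (5.4) and the boundedness of $u$ and $\rho^+d_x^2$, the left-hand side of (2.2) is at most $\alpha\pi+O(\alpha^2)$ for small $\alpha$. Together with Lemma 2.5, this shows that $\alpha\gtrsim1$. By (5.8), $W_k\to0$ geometrically and $\{x^k\}$ converges R-linearly. The remaining claims follow from $\rho\asymp B\asymp1/W$ and $|d_x|\lesssim W_0$. □

**THEOREM 5.3.** *Fix any values of the parameters of Algorithm 2.1, and let the matrices satisfy (5.2). For each of the following problems of the form (5.1) and all sufficiently large $\rho_0$, there is a nonempty open set of starting points from which $\rho_k\to\infty$ and $\{x^k\}$ converges to an infeasible point that is not stationary:*

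(i) *the convex problem with $p(x)=1+\frac12x^2$;*

(ii) *a feasible problem that has a unique solution and no infeasible or singular stationary point.*

*In both cases $B_k$ may be taken to be the exact Hessian of the Lagrangian, which is positive along the run.*

*Proof.* Fix $b\in(0,\bar x/2)$, take $\rho_0>\max\{\bar\rho,C_3/b\}$, and restrict (5.5) to $x^0>2b$. By Lemma 5.2, all iterates, all trial points, and the limit exceed $b$. This proves (i).

For (ii), take the twice continuously differentiable function
$$p(x)=1+\tfrac12x^2-b^{-2}[b-x]_+^3.$$
It agrees with the previous one for $x\ge b$, so the runs are unchanged.

For $x\le0$ we have $p'\ge3$, so both constraint derivatives are at least 2. For $x\ge0$ we have $p>0$ and $p'>0$, so $c_1>0$, $c_1\ge[c_2]_+$, and $c_1'>|c_2'|$. Thus $c_1'[c_1]_++c_2'[c_2]_+>0$ at every infeasible point.

The feasible set is $(-\infty,\hat x]$ for some $\hat x<0$, and $\hat x$ is the unique solution. The only constraint active at a feasible point is $c_2$, at $\hat x$, and $c_2'(\hat x)\ge2$. □

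Our results combine into the following statement.

**THEOREM 5.4.** *Fix any values of the parameters of Algorithm 2.1, and fix $\omega,\nu_1,\nu_2$ as in Assumption 2.2. Consider all problems, starting points, values of $\rho_0$, and matrices satisfying that assumption.*

(i) *If $\omega(\rho)=o(\rho)$, then every run with $\{x^k\}$ bounded and $\rho_k\to\infty$ has an infeasible or singular stationary limit point. However, on a problem with one strongly convex quadratic constraint, there are bounded runs for which $\chi_k$ does not converge to zero R-linearly.*

(ii) *Otherwise, there are bounded runs with $\rho_k\to\infty$ that have no such limit point.*

*Proof.* Part (i) follows from Theorem 4.4 and Proposition 3.5. In case (ii), $\omega(\rho)\asymp\rho$ for $\rho\ge1$. So (5.2) holds for suitable $b_1,b_2$, and Theorem 5.3 applies. □

## 6. A modified normal step.

### 6.1. An additional Cauchy step.

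In section 5 the factor $B^{-1}$ shortens $d^C$ so much that it always loses to the truncated Newton step. This suggests adding a Cauchy step that does not involve $B$, namely the scaled steepest descent step familiar from [4]. Let $d^3$ minimize $q$ on the segment $[0,d^G]$, where
$$d^G=-\begin{pmatrix}Ar\\Y^2r\end{pmatrix}.$$
The *modified algorithm* takes the best of $d^1,d^2,d^3$ in (N2). It requires no additional linear system.

**THEOREM 6.1.** *For the modified algorithm, Theorem 4.4 holds under the weaker condition $\|B_k\|=o(\rho_k^2)$, and Theorem 3.4 holds unchanged. In particular, if $\omega(\rho)$ is proportional to $\rho$, then the modified algorithm is robust, and it converges R-linearly under the hypotheses of Theorem 3.4.*

*Proof.* The proofs of Lemmas 2.3–2.5 and 4.3 are unaffected, and (2.6) now holds for $j=3$ as well. We have $R^\top d^G=-\bar Mr$ and $\|d^G\|_Q^2\le C\|B\|\chi^2$ for a constant $C$. For $0\le b\le\min\{1,1/\|\bar M\|\}$, the computation in Lemma 4.2 gives
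$$D(d^3)\ge b\chi^2\Big(\frac\rho{2\|r\|}-\frac{Cb\|B\|}2\Big).$$
Take $b$ to be a small constant multiple of $\min\{1,\rho/\|B\|\}$. Then $D(d^3)\gtrsim\chi^2\min\{\rho,\rho^2/\|B\|\}$. Since also $\rho\|r\|\gtrsim\rho\chi^2$, (2.6) and Lemma 2.4 give
$$\chi_k^2\lesssim\frac1{\rho_k}+\frac{\|B_k\|}{\rho_k^2}\to0\quad\text{on }\mathcal K.$$
Now Lemma 4.3 applies.

In the runs of Theorem 3.4, $d^1$ is the global minimizer of $q$, so the additional candidate changes nothing. □

We do not claim a linear rate for the modified algorithm on general problems.

### 6.2. A remark on the reported experiment.

The fast convergence reported for problem (TP2) in [8] is consistent with our lower bound. That problem has one variable and the constraints $x^2+1\le0$ and $x\le0$. On it, the damped BFGS formula used in [8] reduces to
$$B_{k+1}=\max\{2\lambda_1^{k+1},\,0.2B_k\}.$$
The reported final values are $\rho\approx1.3\times10^{10}$ and $y_1\approx6.4\times10^{-13}$, with $\mu=0.01$, so that $\rho y_1\approx0.8\mu$. If $y_1\lambda_1$ was of order $\mu$, then $B_k$ was at least of order $\rho_k$. The code of [8] relaxes (2.1), so this is only an indication. It suggests that the experiment ran in the regime $B_k\asymp\rho_k$, where Theorem 3.4 gives a linear rate and Theorem 5.3 shows that robustness can fail.
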